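# Recoverable Robust Cardinality Constrained Maximization with Commitment beyond Submodularity

Claude

*Autonomous unpublished manuscript*

In recoverable robust maximization with commitment, at most $k$ elements are selected, an adversary deletes at most $w\le k$ elements of the ground set, and only the deleted part of the selection may be replaced. We study this problem for monotone subadditive objective functions and ask how much harder it is than the nominal problem without deletions.

Commitment itself is cheap. There always exists one initial solution that can be completed, after any deletion, to $\frac1{12}$ of the best value available in hindsight. Whether a good initial solution can be found depends on the function class. For fractionally subadditive (XOS) functions, every $\alpha$-approximation algorithm for the nominal problem that certifies its output by additive weights yields an $\frac{\alpha}{11}$-approximation for all $w\le k$. For $\alpha=1$ and $w=o(k)$, we obtain the factor $\frac13-o(1)$, and no algorithm with polynomially many such queries guarantees a larger constant throughout this regime. For subadditive functions, the best factor that can be guaranteed for all $w\le k$ with polynomially many exact nominal or demand queries is $(1+o(1))\frac{\ln\ln k}{\ln k}$.

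Keywords: *Recoverable robust optimization, commitment, subadditive function, XOS function, approximation, query complexity.*

## 1. Introduction.

Many selection problems have objectives that are free of complementarities without being submodular. Suppose that $k$ resources are reserved and that their value is the weight of the best matching, schedule, or packing that can be formed from them. Such an objective is a maximum of additive functions, but its marginal gains need not decrease. If some resources fail, the others typically remain reserved, and only the vacated positions can be refilled. Münch et al. (2025) introduced this model for submodular objectives. We consider it for the two larger classes in the hierarchy of Lehmann et al. (2006).

**Definition 1.** *Throughout, $I$ is a finite set and $f\colon 2^I\to\mathbb R_{\ge0}$ is monotone increasing, satisfies $f(\emptyset)=0$, and is **subadditive**, that is, $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y\subseteq I$.*

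*For $a\in\mathbb R^I_{\ge0}$, write $a(T)=\sum_{e\in T}a_e$. We call $a$ a **clause** of $f$ if $a(T)\le f(T)$ for all $T\subseteq I$. The function $f$ is **XOS** if every $T\subseteq I$ has a clause $a$ with $a(T)=f(T)$.*

Every normalized monotone submodular function is XOS, and a convex combination of clauses is a clause. For $X\subseteq I$ and an integer $j\ge0$, the *nominal problem* is to attain
$$\operatorname{opt}_j(X):=\max\{f(T)\colon T\subseteq X,\ |T|\le j\}.$$

We abbreviate *recoverable robust maximization with commitment* as RMC.

**Definition 2.** *An RMC-instance is a tuple $(I,f,k,w)$ with $2\le k\le|I|$ and $1\le w\le k$. An **initial solution** is a set $S\subseteq I$ with $|S|\le k$. Given $D\subseteq I$, a **second-stage solution** is a set $R\subseteq I\setminus(S\cup D)$ with $|R|\le|S\cap D|$, and $(S\setminus D)\cup R$ is the **ultimate solution**. Let $\operatorname{rec}(S,D)$ be the largest value of an ultimate solution, and let*
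$$\mathrm{Opt}:=\max_{|S|\le k}\ \min_{|D|\le w}\operatorname{rec}(S,D).$$

We call $\operatorname{opt}_k(I\setminus D)$ the *hindsight optimum*. An ultimate solution has at most $k$ elements and avoids $D$, so
$$\mathrm{Opt}\le U:=\min_{|D|\le w}\operatorname{opt}_k(I\setminus D).\tag{1}$$

**Definition 3.** *Consider an algorithm that computes $S$ and then, given $D$, computes $R$. It has **approximation factor** $\gamma$ if $f((S\setminus D)\cup R)\ge\gamma\,\mathrm{Opt}$ whenever $|D|\le w$. It is **$\gamma$-competitive** if $f((S\setminus D)\cup R)\ge\gamma\operatorname{opt}_k(I\setminus D)$ whenever $|D|\le w$.*

By (1), a $\gamma$-competitive algorithm has approximation factor $\gamma$. To separate the difficulty of robustness from that of the nominal problem, we let algorithms access $f$ through the following oracles.

**Definition 4.** *A **nominal query** $(X,j)$ returns a set $T$ attaining $\operatorname{opt}_j(X)$, together with $f(T)$. For XOS functions, a **certified nominal query** also returns a clause $a$ supported on $T$ with $a(T)=f(T)$.*

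*A **demand query** with prices $p\in[0,\infty]^I$ returns a maximizer $T$ of $f(T)-p(T)$, together with $f(T)$.*

*For $0<\alpha\le1$, an **$\alpha$-solver** returns, given $X\subseteq I$, a clause $a$ supported on at most $k$ elements of $X$ with $a(I)\ge\alpha\operatorname{opt}_k(X)$.*

Algorithms must work for every valid choice of answers. Nominal queries include value queries, by taking $j=|X|$, and certified nominal queries provide a $1$-solver.

### 1.1. Results.

First, we bound the loss caused by commitment. Every subadditive function satisfies $\mathrm{Opt}\ge U/2$, and this is tight (Theorem 1). Moreover, a single initial solution recovers $\frac1{12}$ of the hindsight optimum for all sets $D$ of any size (Theorem 2). Both are existence statements.

Next, we reduce RMC to the nominal problem for XOS functions. At most $k+1$ calls to an $\alpha$-solver suffice to be $\frac\alpha{11}$-competitive for every $w\le k$. Another parameter choice gives $\frac{\alpha}{2+\alpha}(1-3\sqrt{w/k})$ (Theorem 3). For $\alpha=1$, the limit $\frac13$ cannot be improved with polynomially many certified nominal queries, as instances with $w=k^{1/2+o(1)}$ show (Theorem 4).

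Finally, we prove that no constant-factor reduction exists for subadditive functions. A deterministic algorithm with polynomially many nominal or demand queries is $(1-o(1))\frac{\ln\ln k}{\ln k}$-competitive (Theorem 5). For $w=k$, this is optimal, including the leading constant (Theorem 6).

Our algorithms are measured against the hindsight optimum. Our impossibility results hold against the weaker benchmark $\mathrm{Opt}$, for randomized algorithms, and even if the second stage is solved optimally.

### 1.2. Related work.

Recoverable robustness goes back to Liebchen et al. (2009). Hommelsheim et al. (2023) added the commitment requirement. They showed that nominal optima remain optimal for weighted matroids when at least as many elements may be added as deleted.

The closest work is that of Münch et al. (2025), whose terminology we follow. They proved (1) for submodular functions and showed that equality holds for $\mathrm M^\natural$-concave ones. For submodular functions, they obtained the factor $\frac13$ for $w=1$, a curvature-dependent factor for all $w$, and the factor $0.108$ for $w$ up to order $k/\log^2k$. They asked for a constant factor for larger $w$. Theorem 3 contains such a factor as a special case, although our concern is with objectives that are not submodular.

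The problem without recovery was studied by Krause et al. (2008), Orlin et al. (2018), and Bogunovic et al. (2017). We borrow two ideas from the last two papers: reserving part of the solution for elements excluded from a nominal computation, and protecting value by disjoint blocks. Deletion-robust summaries (Kazemi et al. 2017; Zhang et al. 2022) and consistent dynamic algorithms (Dütting et al. 2026) also handle deletions for submodular functions, but they may discard surviving elements.

Demand queries and clause oracles are standard for subadditive and XOS functions (Dobzinski et al. 2010). Badanidiyuru et al. (2012) gave a $\frac12$-approximation for the nominal subadditive problem with demand queries. Our use of uniform prices in Section 5.1 follows theirs. The saturation step in Algorithm 1 is the primal-dual step of Bar-Yehuda and Even (1981). Our lower bounds use the familiar technique of hiding a random set from an oracle (see, e.g., Mirrokni et al. 2008).

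### 1.3. Brief outline.

Section 2 collects two elementary tools, and Section 3 proves the existence results. Sections 4 and 5 treat XOS and subadditive functions, respectively, each giving an algorithm followed by a lower bound.

## 2. Basic bounds.

The first lemma describes what the second stage can achieve and what is gained by holding a set $H$. Part (b) is essentially due to Orlin et al. (2018).

**Lemma 1.** *Let $S$ be an initial solution, $D\subseteq I$, and $d=|S\cap D|$.*

*(a) If $T\subseteq I\setminus D$ and $|T|\le d$, then $R=T\setminus S$ is a second-stage solution whose ultimate solution contains $T$. In particular, $\operatorname{rec}(S,D)\ge\max\{f(S\setminus D),\operatorname{opt}_d(I\setminus D)\}$.*

*(b) If $H\subseteq S$, then $\operatorname{opt}_k(I\setminus D)\le f(S\setminus D)+\operatorname{opt}_k(I\setminus H)$.*

*Proof.* Part (a) follows from Definition 2. For (b), split an optimal set $O\subseteq I\setminus D$ into $O\cap H\subseteq S\setminus D$ and $O\setminus H$, and apply subadditivity. □

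The second lemma underlies both lower bounds.

**Lemma 2.** *Fix a function $f_0$ and a valid **reference answer** for $f_0$ to each query. Let $f$ be a random function for which each reference answer is valid with probability at least $1-\eta$. Let the oracle for $f$ give the reference answer whenever it is valid.*

*Then, for every randomized algorithm making at most $N$ queries, there is a random initial solution $S$, independent of $f$, that equals the algorithm's initial solution with probability at least $1-N\eta$.*

*Proof.* Fix the random bits, and let $S$ be the output on the reference answers. With probability at least $1-N\eta$, all answers in this run are valid for $f$. The run on $f$ is then identical. □

By averaging, a failure probability proved for a random $f$ also holds for some fixed $f$. We will use that the Hoeffding and Chernoff bounds apply to hypergeometric random variables (Hoeffding 1963).

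## 3. The price of commitment.

We first compare $\mathrm{Opt}$ with the upper bound $U$ in (1).

**Theorem 1.** *Every RMC-instance with a subadditive function satisfies $\mathrm{Opt}\ge U/2$. The constant is best possible, already for XOS functions.*

*Proof.* Assume $U>0$. Let $j$ be the smallest integer such that $\operatorname{opt}_j(I\setminus D)\ge U/2$ for all $|D|\le w$. Then $1\le j\le k$, and some $D_0$ with $|D_0|\le w$ satisfies $\operatorname{opt}_{j-1}(I\setminus D_0)<U/2$. Let $S$ attain $\operatorname{opt}_k(I\setminus D_0)\ge U$.

Consider $D$ with $|D|\le w$. If $|S\cap D|\ge j$, then $\operatorname{rec}(S,D)\ge U/2$ by Lemma 1(a). Otherwise, $S\cap D$ is a subset of $I\setminus D_0$ with at most $j-1$ elements, so $f(S\setminus D)\ge f(S)-f(S\cap D)>U/2$.

For tightness, let $I=\{1,2,3,4\}$, $k=2$, $w=1$, and $f(T)=\max\{|T\cap\{1,2\}|,|T\cap\{3,4\}|\}$. Then $U=2$. The adversary deletes an element of $S$ if $f(S)=2$ and deletes nothing otherwise. Hence $\mathrm{Opt}=1$. □

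The second stage is indispensable for this result.

**Example 1.** *Take $k+1$ disjoint groups, each with $k$ elements of weights $1,\frac12,\dots,\frac1k$. Let $f(T)$ be the largest weight that $T$ has within one group, and let $w=\lfloor k/2\rfloor$. Some group always survives, so $U\ge\ln k$. From each group in which $S$ has $j$ elements, delete the $\lfloor j/2\rfloor$ heaviest of them. This leaves $f(S\setminus D)\le1$. Thus, an algorithm that always sets $R=\emptyset$ has approximation factor at most $2/\ln k$.*

We now strengthen the benchmark and allow arbitrarily many deletions.

**Theorem 2.** *For every subadditive $f$ and every $k\ge2$, there exists an initial solution $S$ such that*
$$\operatorname{rec}(S,D)\ge\tfrac1{12}\operatorname{opt}_k(I\setminus D)\quad\text{for all }D\subseteq I.$$

To prove Theorem 2, define the residual value $\operatorname{res}_j(O):=\min_{|Y|\le j}f(O\setminus Y)$. Let $s_i=\lfloor k/2^i\rfloor$ for $i=1,\dots,p$, where $p\ge2$ is the first index with $s_p=0$. Put
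$$r_i:=\max_{|O|\le s_1}\operatorname{res}_{s_i}(O).$$
Then $0=r_1\le r_2\le\dots\le r_p=\operatorname{opt}_{s_1}(I)$. The following lemma extracts a small robust set from an optimal attack on a large one.

**Lemma 3.** *For $i<j$, there is a set $B$ with $|B|\le s_i$ and $\operatorname{res}_{s_j}(B)\ge r_j-r_i$.*

*Proof.* Let $O$ attain $r_j$. Since $\operatorname{res}_{s_i}(O)\le r_i$, some $B\subseteq O$ with $|B|\le s_i$ satisfies $f(O\setminus B)\le r_i$. For $|Y|\le s_j$, we obtain $r_j\le f(O\setminus Y)\le f(B\setminus Y)+r_i$. □

*Proof of Theorem 2.* Set $i_0=1$. As long as possible, let $i_t$ be the smallest index $i>i_{t-1}$ with $r_i\ge2r_{i_{t-1}}$. In particular, $i_1=2$. By Lemma 3, there are sets $B_t$, $t\ge1$, with
$$|B_t|\le s_{i_{t-1}}\quad\text{and}\quad\operatorname{res}_{s_{i_t}}(B_t)\ge r_{i_t}/2.$$
Their union $S$ has at most $\sum_i s_i\le k$ elements.

Fix $D$, let $d=|S\cap D|$ and $\rho=\operatorname{rec}(S,D)$, and let $O$ attain $\operatorname{opt}_k(I\setminus D)$. If $d>s_2$, then $O$ splits into four sets of size at most $d$, and Lemma 1(a) gives $f(O)\le4\rho$.

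Otherwise, let $i\ge2$ be the largest index with $s_i\ge d$, and let $t\ge1$ be the largest index with $i_t\le i$. Then $r_i\le2r_{i_t}$ and $d\le s_{i_t}$, so
$$r_i\le4f(B_t\setminus D)\le4\rho.$$

Case 1: $d=0$. Here $i=p$. Since $k\le3s_1$, we get $f(O)\le3r_p\le12\rho$.

Case 2: $d\ge1$. Here $i<p$ and $s_i\le2s_{i+1}+1\le2d-1$. Split $O$ into two sets of size at most $s_1$ and at most one extra element. From each of the two sets, remove at most $s_i$ elements so that the remainder has value at most $r_i$. The removed elements and the extra element number at most $4d$. Therefore,
$$f(O)\le2r_i+4\operatorname{opt}_d(I\setminus D)\le12\rho.\qquad\square$$

## 4. RMC with XOS objective functions.

### 4.1. A reduction to the nominal problem.

The proof of Theorem 1 needs a worst-case deletion set, which a nominal solver does not provide. Algorithm 1 instead builds a pool of nominal solutions. It averages their clauses so that no element has weight above some value $\lambda$, while $m$ elements have weight exactly $\lambda$.

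The initial solution holds these $m$ elements and part of the pool solution whose value is least concentrated. An adversary who damages that solution seriously frees enough positions to install the valuable part of any other pool solution.

---

**Algorithm 1:**

**Input:** An instance $(I,f,k,w)$, an $\alpha$-solver, and $m\in\{1,\dots,k\}$.
**Output:** Initial solution $S$ and second-stage solution $R$.

*Phase 1: The initial solution*

1. Set $H\leftarrow\emptyset$ and $\ell\leftarrow0\in\mathbb R^I$.
2. For $t=1,\dots,m$:
   - Let $a^t$ be the solver's answer for $I\setminus H$. If $a^t=0$, stop with $S=H$ and $R=\emptyset$.
   - Set $y_t\leftarrow\min\{(1-\ell_e)/a^t_e\colon a^t_e>0\}$, and add one minimizer $e$ to $H$.
   - Set $\ell\leftarrow\ell+y_ta^t$.
3. Set $\lambda\leftarrow1/\sum_ty_t$, $\;x\leftarrow\min_ta^t(I)$, $\;x'\leftarrow(1-\frac mk)x$, and $\beta\leftarrow\min\{x,\frac{x'+\lambda w}2\}$.
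4. For each $t$, let $P_t$ be a smallest set with $a^t(P_t)\ge\beta$. Choose $t^*$ maximizing $|P_t|$.
5. Let $Q$ consist of the $k-m$ heaviest elements of $a^{t^*}$. Set $S\leftarrow H\cup Q$.

*Phase 2: The second-stage solution, given $D$ and $d=|S\cap D|$*

6. Let $a$ be the solver's answer for $I\setminus D$. Its $d$ heaviest support elements, or all of them if there are fewer, form a candidate weighted by $a$.
7. For each $t$ with $|P_t|\le d$, the set $P_t\setminus D$ is a candidate weighted by $a^t$.
8. Let $T$ be a candidate of largest weight. Set $R\leftarrow T\setminus S$.

---

Note that $y_1>0$, so $\lambda$ is well defined. The algorithm uses at most $m+1$ solver calls and polynomially many arithmetic operations.

**Theorem 3.** *Let $(I,f,k,w)$ be an RMC-instance for which an $\alpha$-solver is given.*

*(a) With $m=\lfloor k/2\rfloor$, Algorithm 1 is $\frac\alpha{11}$-competitive.*

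*(b) With $m=\lceil\sqrt{kw}\,\rceil$, Algorithm 1 is $\frac{\alpha}{2+\alpha}\big(1-3\sqrt{w/k}\big)$-competitive.*

Both parts follow from four inequalities.

**Lemma 4.** *Suppose that Algorithm 1 does not stop in Line 2. Let $|D|\le w$, $d=|S\cap D|$, $v=\operatorname{opt}_k(I\setminus D)$, and $\rho=f((S\setminus D)\cup R)$. Then*
$$\alpha v\le\alpha\rho+x,\tag{2}$$
$$\rho\ge\alpha vd/k,\tag{3}$$
$$\rho\ge\lambda(m-d),\tag{4}$$
$$2\rho\ge x'-\lambda w.\tag{5}$$

*Proof.* By Lemma 1(a), $\rho$ is at least $f(S\setminus D)$ and at least the weight of every candidate.

Every call in Line 2 is made on a superset of the final set $I\setminus H$. Hence $x\ge\alpha\operatorname{opt}_k(I\setminus H)$, and Lemma 1(b) gives (2). The candidate from Line 6 gives (3).

By construction, $|H|=m$, all $\ell_e$ are at most $1$, and $\ell_e=1$ on $H$. The vector $\lambda\ell=\sum_t\lambda y_ta^t$ is a convex combination of clauses. Thus $f(H\setminus D)\ge\lambda|H\setminus D|$, which gives (4).

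For (5), we may assume $\lambda w<x'$, so that $\beta=(x'+\lambda w)/2$.

Case 1: $d<|P_{t^*}|$. Minimality of $P_{t^*}$ implies $a^{t^*}(Q\cap D)<\beta$. The support of $a^{t^*}$ has at most $k$ elements, so $a^{t^*}(Q)\ge x'$. Therefore,
$$\rho\ge a^{t^*}(Q\setminus D)\ge x'-\beta=\frac{x'-\lambda w}2.$$

Case 2: $d\ge|P_{t^*}|$. Now every set $P_t\setminus D$ is a candidate. Averaging their weights yields
$$\rho\ge\sum_t\lambda y_t\,a^t(P_t\setminus D)\ge\beta-\lambda\ell(D)\ge\beta-\lambda w=\frac{x'-\lambda w}2.\qquad\square$$

*Proof of Theorem 3.* If the algorithm stops in Line 2, then $\operatorname{opt}_k(I\setminus H)=0$, and $S\setminus D$ attains the hindsight optimum by Lemma 1(b). Otherwise, we apply Lemma 4.

(a) If $d\ge k/11$, use (3). If $d<k/11$, then $m-d\ge k/3$. This is clear for $d=0$. For $d\ge1$, we have $k\ge12$ and $m-d\ge k(\frac12-\frac1{24}-\frac1{11})>k/3$.

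Hence (4) gives $\lambda w\le\lambda k\le3\rho$, and (5) gives $x/2\le x'\le5\rho$. By (2), $\alpha v\le11\rho$.

(b) Put $g=\sqrt{w/k}$. We may assume $g<\frac13$. Then $m>w$, $m/k\le2g$, and $w/m\le g$. Since $d\le w$, Inequalities (4) and (5) imply
$$\Big(1-\frac mk\Big)x\le\Big(2+\frac{w}{m-w}\Big)\rho\le\frac{2\rho}{1-w/m}.$$
Thus $(1-3g)x\le2\rho$, and (2) yields $\alpha(1-3g)v\le(2+\alpha)\rho$. □

For an application, let $f(T)$ be the maximum weight of a subset of $T$ that belongs to a given downward-closed family, with nonnegative element weights. The weights on any feasible set form a clause. Hence, an algorithm that $\alpha$-approximates the best feasible set of at most $k$ elements within any given $X$ is an $\alpha$-solver.

For submodular $f$, the greedy algorithm has factor $1-e^{-1}$ (Nemhauser et al. 1978), and its marginal gains form a clause. Theorem 3(a) therefore gives a polynomial-time constant-factor algorithm for all $w\le k$ using only value queries. We have not optimized the constant for this special case.

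### 4.2. The factor 1/3 cannot be improved.

With certified nominal queries, Theorem 3(b) gives the factor $\frac13-\sqrt{w/k}$.

**Theorem 4.** *Fix $\varepsilon>0$. There are infinitely many $k$, each with a deletion parameter $w=k^{1/2+o(1)}$ and a ground set $I$ of size at most $k^2$, such that the following holds. For every randomized algorithm that chooses $S$ after at most $\exp(k^{1/4})$ certified nominal queries, there are an XOS function and a valid oracle for which, with probability $1-o(1)$,*
$$\min_{|D|\le w}\operatorname{rec}(S,D)\le\big(\tfrac13+\varepsilon\big)\mathrm{Opt}.$$

We first describe the instance. For a large prime $q$, put
$$L=\lceil\ln q\rceil,\quad s=\lceil\sqrt q\,\rceil,\quad t=\lceil q^{1/3}\rceil,\quad\kappa=sL^4,\quad p=qL^2,$$
$$k=p+4\kappa,\qquad w=3\kappa+sL^3.$$
Let $I$ be the disjoint union of the plane $E=\mathbb Z_q^2$ and a set $G$ of size $4\kappa$. Let $\mathcal H=\sum_{i=1}^q1/i$ and $c=(2+\varepsilon)/\mathcal H$. We use two kinds of vectors, each zero outside the indicated set.

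- **Line vectors.** On the line $\{(u,\sigma u+\tau)\colon u\in\mathbb Z_q\}$, where $\sigma,\tau\in\mathbb Z_q$, the point with first coordinate $u$ has the *rank* $i\in\{1,\dots,q\}$ with $i\equiv u+\sigma\pmod q$. Its weight is $c/i$.
- **Gate vectors.** For $Z\subseteq G$ with $|Z|\le t$, every element of $Z$ has weight $3/t$.

Each rank occurs once on every line. Each point also takes every rank once among the $q$ lines through it. Let $f_0(T)$ be the maximum weight of $T$ under all line and gate vectors.

Choose $K\subseteq G$ with $|K|=\kappa$ and $P\subseteq E$ with $|P|=p$ uniformly at random. The *hidden vector* $h$ has weight $1/\kappa$ on $K$, weight $2/p$ on $P$, and weight zero elsewhere. Let $f$ be the maximum over $h$, all line vectors, and those gate vectors with $|Z\cap K|\le t/3$. Then $f$ is XOS.

As the reference answer to a query, fix an optimal set for $f_0$ and a line or gate vector attaining its value, restricted to that set.

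**Lemma 5.** *For large $q$, each reference answer is valid for $f$ with probability at least $1-2e^{-t/72}$.*

*Proof.* Fix a query $(X,j)$. Let $v$ be its optimal value under $f_0$, and let $\delta=|X\cap E|/q^2$. We use two applications of Hoeffding's inequality.

If the answer uses a gate vector on $Z$, then $|Z\cap K|$ has mean at most $t/4$. Thus the vector belongs to $f$ except with probability $e^{-t/72}$. Further, $|X\cap P|\le(\delta+L^{-2})p$ except with probability $e^{-2p/L^4}\le e^{-t/72}$.

Assume both events. It remains to show $h(T)\le v$ for every $T\subseteq X$ with $|T|\le j$.

If $|T\cap G|\ge t$, then $v\ge3=h(I)$. So let $|T\cap G|<t$. If $T\subseteq G$, then $h(T)\le|T|/\kappa\le3|T|/t\le v$.

Otherwise, $T$ contains a point of $E$. This point has rank $1$ on some line, so $v\ge c$. Also, $h(T\cap G)\le t/\kappa\le L^{-2}$. If $j<q$, then
$$h(T)\le L^{-2}+2q/p=3L^{-2}\le c\le v.$$
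If $j\ge q$, averaging over the $q^2$ lines gives $v\ge(2+\varepsilon)\delta$. A convex combination of this bound and $v\ge c$ yields
$$v\ge2\delta+\varepsilon/\mathcal H\ge2\delta+3L^{-2}\ge h(T).\qquad\square$$

The line vectors conceal $P$, but they cannot be protected against deletions.

**Lemma 6.** *For large $q$ and every initial solution $S$, there is $D_1\subseteq E$ with $|D_1|\le sL^3$ and the following property. Every $T\subseteq I\setminus D_1$ with $|T\setminus S|\le w$ has weight at most $1+\varepsilon/2+o(1)$ under every line vector.*

*Proof.* Call a line $\Lambda$ *rich* if $j_\Lambda:=|S\cap\Lambda|\ge r:=sL^2$. Two lines share at most one point. Thus $r$ rich lines would cover more than $r^2/2>k$ points of $S$, so the number $N$ of rich lines is less than $r$. Summing over the rich lines gives
$$k\ge\sum_\Lambda j_\Lambda-\binom N2\ge\frac12\sum_\Lambda j_\Lambda.$$

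Let $D_1$ contain the points of rank at most $i_\Lambda:=\lceil j_\Lambda/s\rceil\le2j_\Lambda/s$ on each rich line. Since $k\le2qL^2$, we have $|D_1|\le4k/s\le8sL^2\le sL^3$.

On a rich line, $T$ has at most $j_\Lambda+w$ points, all of rank greater than $i_\Lambda$. Their weight is at most
$$c\ln\Big(1+\frac{j_\Lambda+w}{i_\Lambda}\Big)\le c\ln(1+s+w).$$
On any other line, the weight is at most $c(1+\ln(r+w))$. Since $s$, $r$, and $w$ are all $q^{1/2+o(1)}$, both bounds equal $1+\varepsilon/2+o(1)$. □

*Proof of Theorem 4.* Consider first the initial solution $G\cup P$ and any $D$ with $|D|\le w$. If at least $t$ elements of $G\setminus K$ survive, a gate vector gives the value $3$. Otherwise, $D$ has at most $sL^3+t=o(\kappa)$ elements outside $G\setminus K$, and $h$ retains the value $3-o(1)$. Hence $\mathrm{Opt}\ge3-o(1)$.

By Lemmas 2 and 5, the algorithm's output agrees with probability $1-o(1)$ with a set $S$ independent of $(K,P)$. Since $\mathbb E|S\cap P|\le pk/q^2$, Markov's inequality gives $|S\cap P|\le p/L$ with probability $1-o(1)$.

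Let the adversary delete $D=(G\setminus K)\cup D_1$, with $D_1$ from Lemma 6. Then $|D|\le w$. Every ultimate solution has weight

- at most $1$ under each gate vector of $f$;
- at most $1+2(p/L+w)/p=1+o(1)$ under $h$;
- at most $1+\varepsilon/2+o(1)$ under each line vector.

Thus $\operatorname{rec}(S,D)\le1+\varepsilon/2+o(1)$, which proves the claim. □

## 5. RMC with subadditive objective functions.

### 5.1. An algorithm based on disjoint blocks.

Without clauses, we certify robustness by comparing optimal values at different cardinalities. For $X\subseteq I$, let $\psi$ be the least concave function on $[0,\infty)$ with $\psi(j)\ge\operatorname{opt}_j(X)$ for all integers $j\ge0$. It is piecewise linear with $\psi(0)=0$ and integer breakpoints $0=v_0<\dots<v_z$. It is strictly increasing up to $v_z$ and constant afterwards.

For each breakpoint, there is a set $B_i\subseteq X$ with $|B_i|=v_i$ and $f(B_i)=\psi(v_i)$. These sets can be found with $|X|$ nominal queries. Alternatively, $O(|X|)$ demand queries suffice, with a uniform price on $X$ and infinite prices elsewhere. Start with $\emptyset$ and an answer at price zero, and repeatedly query the slope of the chord between neighboring known points (Eisner and Severance 1976).

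Let $\lambda_i$ be the slope of $\psi$ on $[v_{i-1},v_i]$. Subadditivity and concavity give
$$f(T)\ge\psi(v_i)-\psi(|B_i\setminus T|)\ge\lambda_i|T|\quad\text{for all }T\subseteq B_i.\tag{6}$$

**Lemma 7.** *Let $b,c\ge2$ be integers, and put $M=4+\frac c{c-1}(1+\log_bk)$. Given the sets $B_i$ and their values, the following can be computed in polynomial time.*

*(a) For $0\le d\le k$, a set $T\subseteq X$ with $|T|\le d$ and $f(T)\ge\frac d{2k}\operatorname{opt}_k(X)$.*

*(b) If $f(X)>0$, a nonempty **block** $B\subseteq X$ with $|B|\le\lceil k/2\rceil$ such that $f(B\setminus D)\ge\operatorname{opt}_k(X)/M$ whenever $|B\cap D|\le|B|/(bc)$.*

*Proof.* (a) Let $v_i$ be the last breakpoint not exceeding $d$. If $i=z$, take $B_i$. Otherwise, $\psi(d)\le\psi(v_i)+\lambda_{i+1}d$. Take $B_i$ if the first summand is larger, and any $d$ elements of $B_{i+1}$ otherwise. By (6), the value is at least $\psi(d)/2\ge\frac d{2k}\psi(k)$.

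(b) Let $h=\lceil k/2\rceil$. Each $B_i$ with $0<v_i\le h$ is a candidate with score $\psi(v_i)-\psi(v_i/(bc))$. If some breakpoint exceeds $h$, let $v_j$ be the first one. Then any fixed $h$-element subset of $B_j$ is a further candidate, with score $\lambda_jk/4$.

By (6), each candidate retains at least its score after losing at most a $1/(bc)$ fraction of its elements. Choose a candidate of largest score $\sigma$. It suffices to show $\psi(k)\le M\sigma$.

Let $u$ be the last breakpoint not exceeding $h$. Then $\psi(k)-\psi(u)\le4\sigma$, since this difference is at most $\lambda_jk$ if $v_j$ exists and zero otherwise.

For a breakpoint $0<v\le h$, let $v'$ be the last breakpoint not exceeding $v/b$. If $v'\ge v/(bc)$, then $\psi(v)-\psi(v')\le\sigma$. Otherwise, linearity of $\psi$ on $[v',v/b]$ gives
$$\psi\Big(\frac v{bc}\Big)-\psi(v')\le\frac1{c-1}\Big(\psi\Big(\frac vb\Big)-\psi\Big(\frac v{bc}\Big)\Big)\le\frac\sigma{c-1}.$$
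In both cases, $\psi(v)-\psi(v')\le\frac c{c-1}\sigma$. Starting from $u$, the step $v\mapsto v'$ reaches $0$ after at most $1+\log_bk$ repetitions. Summing the differences proves the claim. □

---

**Algorithm 2:**

**Input:** An instance $(I,f,k,w)$, nominal or demand queries, and integers $b,c\ge2$.
**Output:** Initial solution $S$ and second-stage solution $R$.

*Phase 1: The initial solution*

1. Set $S\leftarrow\emptyset$.
2. While $|S|<k/2$ and $f(I\setminus S)>0$, add to $S$ the block from Lemma 7(b) for $X=I\setminus S$.

*Phase 2: The second-stage solution, given $D$*

3. Let $T$ be the set from Lemma 7(a) for $X=I\setminus D$ and $d=|S\cap D|$. Set $R\leftarrow T\setminus S$.

---

**Theorem 5.** *For subadditive functions and suitable $b,c$, Algorithm 2 uses polynomially many nominal or demand queries and is $(1-o(1))\frac{\ln\ln k}{\ln k}$-competitive as $k\to\infty$. The guarantee holds for all $D\subseteq I$, regardless of size.*

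*Proof.* We have $|S|\le2\lceil k/2\rceil-1\le k$. There are at most $k$ iterations, each using $O(|I|)$ queries. If $f(I\setminus S)=0$, then $S\setminus D$ attains the hindsight optimum by Lemma 1(b). So assume $|S|\ge k/2$, and let $d=|S\cap D|$.

Case 1: $d>k/(2bc)$. By Lemmas 1(a) and 7(a), the ultimate solution has value at least $\operatorname{opt}_k(I\setminus D)/(4bc)$.

Case 2: $d\le k/(2bc)$. The blocks partition $S$, so one of them loses at most a $1/(bc)$ fraction of its elements. It was computed for a superset of $I\setminus S$. Hence $f(S\setminus D)\ge\operatorname{opt}_k(I\setminus S)/M$, and Lemma 1(b) gives $\operatorname{opt}_k(I\setminus D)\le(M+1)f(S\setminus D)$.

The algorithm is therefore $1/\max\{M+1,4bc\}$-competitive. For large $k$, choose $c=\lceil\ln\ln k\rceil$ and $b=\lceil(\ln k)/c^3\rceil$. Then $M=(1+o(1))\frac{\ln k}{\ln\ln k}$ and $4bc=o(M)$. □

### 5.2. A matching lower bound.

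The initial solutions promised by Theorems 1 and 2 cannot be found efficiently, even with exact optimization oracles.

**Theorem 6.** *Let $w=k$ and $|I|=k\lceil\ln k\rceil$. For every randomized algorithm that chooses $S$ after at most $k^{\ln k}$ nominal and demand queries, there are a subadditive function, a valid oracle, and a fixed set $D$ with $|D|=w$ such that, with probability $1-o(1)$,*
$$\operatorname{rec}(S,D)\le(1+o(1))\frac{\ln\ln k}{\ln k}\,\mathrm{Opt}.$$

*Proof.* Let $k$ be large and $b=\lceil\ln k\rceil$. Define $\varphi(0)=0$ and
$$\varphi(j)=1+\max\Big\{0,\ \log_{2b}\frac{\min\{j,k\}}{b^4}\Big\}\quad\text{for }j>0.$$
Then $\varphi(k)=(1+o(1))\frac{\ln k}{\ln\ln k}$. The function $\varphi$ is nondecreasing. It is subadditive, since it is at least $1$ on positive arguments and doubling an argument adds at most $1$. Moreover, $\varphi(j)/j$ is nonincreasing, because $j\varphi'(j)\le1\le\varphi(j)$ wherever the derivative exists.

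Let $f_0(T)=\varphi(|T|)$. Choose disjoint sets $D,P\subseteq I$ with $|D|=k$ and $|P|=2k$ uniformly at random, and define
$$g(T)=\min\{\varphi(|T|),\ 1+\varphi(|T\cap D|)\},$$
$$f(T)=\max\Big\{g(T),\ \frac{\varphi(k)}k\min\{|T\cap P|,k\}\Big\}.$$

*The function is subadditive.* If $g(T)$ and $g(T')$ are both attained by the first term, then $g(T)+g(T')\ge\varphi(|T\cup T'|)$. Otherwise,
$$g(T)+g(T')\ge1+\varphi(|T\cap D|)+\varphi(|T'\cap D|)\ge1+\varphi(|(T\cup T')\cap D|).$$
Thus $g$ is subadditive. So is $f$, as a maximum of subadditive functions. It is also monotone and satisfies $f(\emptyset)=0$.

*The queries reveal nothing.* Since $\varphi(j)/j$ is nonincreasing, we have $f\le f_0$. Hence a reference answer $T$ for $f_0$, to either kind of query, is valid for $f$ whenever $f(T)=f_0(T)$.

This equality holds if $|T|\le b^4$. It also holds if $|T\cap D|\ge|T|/(2b)$, because then $1+\varphi(|T\cap D|)\ge\varphi(|T|)$. For a fixed $T$ with $|T|>b^4$, the mean of $|T\cap D|$ is $|T|/b$. By the Chernoff bound, the equality fails with probability at most $e^{-b^3/8}$.

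There are at most $e^{b^2}$ queries. By Lemma 2, the algorithm's output agrees with probability $1-o(1)$ with a set $S$ independent of $(D,P)$.

*The algorithm recovers little.* We have $\mathbb E|S\cap(D\cup P)|\le3k/b$. By Markov's inequality,
$$|S\cap(D\cup P)|\le k/\varphi(k)$$
except with probability $3\varphi(k)/b=o(1)$. Every ultimate solution $T$ avoids $D$, so $g(T)\le1$. It also satisfies $|T\cap P|\le|S\cap P|+|S\cap D|\le k/\varphi(k)$. Thus $\operatorname{rec}(S,D)\le1$.

*The optimum is large.* Start with any $k$ elements of $P$. After at most $k$ deletions, at least $k$ elements of $P$ survive, so all vacated positions can be refilled from $P$. Hence $\mathrm{Opt}\ge\varphi(k)$. □

## 6. Conclusion.

Commitment costs only a constant factor for every monotone subadditive objective, even against the hindsight optimum. Finding a good initial solution is a different matter. For XOS functions, a certifying nominal solver suffices for a constant factor whenever $w\le k$. For subadditive functions and $w=k$, the best factor obtainable with polynomially many exact nominal or demand queries is $(1+o(1))\frac{\ln\ln k}{\ln k}$.

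Two constants remain undetermined. For XOS functions with certified nominal queries, $\frac13$ is the threshold for the regime $w=o(k)$, but we only know that the best guarantee over all $w\le k$ lies between $\frac1{11}$ and $\frac13$. The best constant in Theorem 2 lies between $\frac1{12}$ and $\frac12$.
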